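\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{On Universal Consistency of Graph-based Semi-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based semi-supervised learning predicts the responses of $m$ unlabeled inputs in $\mathbb{R}^d$ by harmonic extension of $n$ observed responses. Du, Zhao and Wang proved that this method (the hard criterion) is consistent when the bandwidth satisfies $h_n\to0$ and $nh_n^d\to\infty$, the input density is bounded below on a compact support, and $m=o(nh_n^d)$.

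In this article, we determine exactly how many unlabeled data the method tolerates, for bounded and possibly noisy responses. We obtain three results: 1) The hard criterion is consistent for every distribution if and only if $h_n\to0$, $nh_n^d\to\infty$ and $m=O(n)$. 2) Under these bandwidth conditions and for $d\ge2$, it is consistent for every distribution with a continuous regression function if and only if $m=o(n/(h_n^2\log(1/h_n)))$. The logarithm disappears for $d=1$. 3) Under the same bandwidth conditions, it is consistent for every square-integrable input density if and only if $m=o(n/h_n^2)$.

Moreover, square integrability cannot be weakened. If $m/n$ tends to infinity, however slowly, there is a noiseless classification problem, with a density that is bounded below and lies in every $L^s$ with $s<2$, on which the method misclassifies nearly all unlabeled data along a subsequence.
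\end{abstract}

\section{Introduction}

Semi-supervised learning supplements labeled data $(X_1,Y_1),\dots,(X_n,Y_n)$ with unlabeled inputs $X_{n+1},\dots,X_{n+m}$. Its main appeal is in problems where $m$ is much larger than $n$. It is therefore important to know when additional unlabeled data can do harm.

In this article, we consider the graph-based method of \cite{zhu}. Let $N=n+m$ and let $\mathbf W=[w_{ij}]$ be a symmetric $N\times N$ matrix of similarities between the inputs. The estimated scores $\hat f_1,\dots,\hat f_N$ solve
\begin{equation}\label{hard}
\min_{f_1,\dots,f_N}\ \sum_{i=1}^N\sum_{j=1}^N w_{ij}(f_i-f_j)^2\quad\text{subject to } f_i=Y_i,\ i=1,\dots,n.
\end{equation}
Following \cite{dzw}, we call \eqref{hard} the ``hard criterion'' and take $w_{ij}=K((X_i-X_j)/h_n)$ for a kernel $K$ and a bandwidth $h_n$.

\begin{remark}
On a connected component without labeled data, \eqref{hard} determines the scores only up to a constant. We set them to $0$. If $h_n\to0$ and $nh_n^d\to\infty$, this convention affects a vanishing fraction of the data (Lemma \ref{walk}(b)).
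\end{remark}

Reference \cite{dzw} proved that the hard criterion is consistent for $m=o(nh_n^d)$, by comparing it with the Nadaraya--Watson estimator. This range forces $m/n\to0$, and the authors conjectured that consistency may fail when $m$ grows faster than $n$. Reference \cite{nsz} showed that the solution degenerates when $n$ is fixed and $m\to\infty$, and \cite{st} analyzed this phenomenon for $p$-Laplacians. References \cite{gtm,gbt} obtained rates for penalized Laplacian regression with noisy responses at all vertices, under regular input distributions.

The closest later work is \cite{cst}, which identified $h_n^2$ as the critical labeling rate. It treats noiseless smooth labels and a $C^2$ density bounded above and below on a regular domain. In our notation, it proves convergence when $n/N\gg h_n^2$ and $nh_n^d\gg\log N$, with error rates for larger bandwidths. It also proves degeneracy when $n/N\ll h_n^2$, under lower bounds on $h_n$.

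All these results restrict the input distribution. In contrast, nearest neighbor and kernel regression are \emph{universally} consistent \cite{stone,dw}. We ask \emph{under what conditions the hard criterion is universally consistent}, and give a complete answer for bounded responses. The answer is not the rate of \cite{cst}: the labeled fraction must stay bounded away from zero. A second threshold, which differs from that of \cite{cst} by a logarithm, governs continuous regression functions. The threshold of \cite{cst} itself persists for all square-integrable densities, and under no weaker integrability assumption. To our knowledge, the first two thresholds and the role of square integrability are new.

Section \ref{sec:main} states the results. Section \ref{sec:toy} explains the cause of inconsistency by a toy example. The proofs are in Section \ref{sec:proof}.

\section{MAIN RESULTS}\label{sec:main}

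Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. \emph{Throughout, $Y$ is bounded.} Let $q(x)=\E[Y\mid X=x]$, and let $m=m_n\ge1$ and $h_n>0$ be deterministic. The hard criterion is \emph{consistent} if $\hat f_{n+1}-q(X_{n+1})\to0$ in probability as $n\to\infty$. By exchangeability and boundedness, this is equivalent to
\[
\E\,\frac1m\sum_{a=1}^m\big(\hat f_{n+a}-q(X_{n+a})\big)^2\to0.
\]

As in \cite{dzw}, the kernel is measurable, nonnegative, bounded, compactly supported, and bounded away from zero near the origin. Problem \eqref{hard} depends only on the even part of $K$. After multiplying $K$ and $h_n$ by constants, we may thus assume that $K$ is even and
\[
\beta\,1\{|z|\le\delta\}\le K(z)\le 1\{|z|\le1\}
\]
for some $\beta,\delta\in(0,1]$. The usual bandwidth conditions are
\begin{equation}\label{H}
h_n\to0,\qquad nh_n^d\to\infty .
\end{equation}
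The main theorem of \cite{dzw} assumes \eqref{H}, $m=o(nh_n^d)$, and a density bounded below on a compact support. Our main theorem removes the assumption on the distribution and gives the exact range of $m$.

\begin{thm}\label{th1}
The hard criterion is consistent for every distribution of $(X,Y)$ if and only if \eqref{H} holds and $m=O(n)$.
\end{thm}

The condition $m=O(n)$ is already necessary under the assumptions of \cite{dzw}, and the failure can be almost total. Write $U=[0,1)^d$.

\begin{prop}\label{fail}
Suppose that \eqref{H} holds and $m/n$ is unbounded. Let $\epsilon>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\Phi(t)=o(t^2)$ as $t\to\infty$. Then there are a density $\phi\ge1/2$ on $U$ with $\int_U\Phi(\phi)<\infty$ and a Borel set $B$ such that, for $X\sim\phi$ and $Y=1_B(X)$,
\[
\PP(Y=1)\le\epsilon\qquad\text{but}\qquad\limsup_{n\to\infty}\E\hat f_{n+1}=1 .
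\]
\end{prop}

The distribution here does not change with $n$. The choice $\Phi(t)=t^2/\log(e+t)$ puts $\phi$ in every $L^s$ with $s<2$. Proposition \ref{fail} confirms the conjecture of \cite{dzw} for every growth rate of $m/n$. Its regression function is discontinuous, and continuity changes the threshold.

\begin{thm}\label{th2}
Suppose that \eqref{H} holds. The hard criterion is consistent for every distribution with continuous $q$ if and only if
\[
m=o\Big(\frac{n}{h_n^2\log(1/h_n)}\Big)\quad(d\ge2),\qquad\qquad m=o\Big(\frac{n}{h_n^2}\Big)\quad(d=1).
\]
If the condition fails, then for each $s\in[1,2)$ there is a counterexample with $Y=q(X)$, $q$ smooth, and a density $\phi\ge1/2$ on $U$ belonging to $L^s$.
\end{thm}

\begin{thm}\label{th3}
Suppose that \eqref{H} holds. The hard criterion is consistent for every distribution in which $X$ has a density in $L^2(\mathbb R^d)$ if and only if $m=o(n/h_n^2)$. If the condition fails, there is a counterexample with $Y=q(X)$, $q$ smooth, and $X$ uniform on $U$.
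\end{thm}

The scale $n/h_n^2$ is that of \cite{cst}. The point of Theorem \ref{th3} is its class of distributions. The density may be unbounded and may vanish on an arbitrary set, and $q$ need only be measurable. By Proposition \ref{fail}, any weaker condition $\int\Phi(\phi)<\infty$ reduces the range from $o(n/h_n^2)$ to $O(n)$.

The loss is caused by uneven degrees, and it can be repaired by changing the weights. Let $D_i=\sum_{j=1}^Nw_{ij}$, including the term $j=i$.

\begin{prop}\label{repair}
Suppose that \eqref{H} holds and $m=o(n/h_n^2)$. With the weights $\tilde w_{ij}=w_{ij}/D_i+w_{ij}/D_j$, the hard criterion is consistent for every distribution of $(X,Y)$.
\end{prop}

Normalizing by degrees is a known way to reduce the effect of the density \cite{cl,hal}, and this particular symmetrization appears in \cite{tsne}.

\section{A TOY EXAMPLE}\label{sec:toy}

Consider groups $0,1,\dots,R$ of inputs arranged along a line, with relative sizes $s_0=a$ and $s_1=\dots=s_R=1$. Let $w_{ij}=1$ within a group and between consecutive groups, and $w_{ij}=0$ otherwise. A fraction $p$ of each group is labeled. The response is $y_0=1$ in group $0$ and $y_k=0$ in the other groups.

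The unlabeled inputs of group $k$ share a score $f_k\in[0,1]$. With $S_k=\sum_{|l-k|\le1}s_l$, the first-order conditions for \eqref{hard} are
\[
S_kf_k=\sum_{|l-k|\le1}s_l\big((1-p)f_l+py_l\big).
\]
Multiplying by $s_k$ and summing gives $\sum_ks_kS_kf_k=\sum_ks_kS_ky_k$. As $p\to0$, every limit point of $(f_k)$ is harmonic on a connected graph and hence constant. So every score tends to
\[
\frac{s_0S_0}{\sum_ks_kS_k}=\frac{a(a+1)}{a^2+2a+3R-2}.
\]
For $a=10^4$ and $R=10^6$, less than $1\%$ of the responses are $1$, yet every limiting score exceeds $0.97$.

Thus a group has influence roughly proportional to the \emph{square} of its size, as in the continuum limit of the graph Laplacian \cite{hal}. If $\sqrt R\ll a\ll R$, group $0$ has negligible mass and determines all predictions. The proof of Proposition \ref{fail} plants this configuration at infinitely many scales.

\section{PROOFS OF THE MAIN THEOREMS}\label{sec:proof}

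Write $h=h_n$ and $T=(N-1)/n\ge1$, and let $\mu$ be the law of $X$. We may assume $|Y|\le1$ and $|q|\le1$. When $h\to0$, the three conditions on $m$ are equivalent to
\[
T=O(1),\qquad Th^2\log(1/h)\to0,\qquad Th^2\to0 .
\]
Positive constants $c,C,C_0,C_1$ depend only on $d$ and $K$. We assume $h\le1$ whenever a grid is used.

\subsection{The Random Walk}

By exchangeability, we may take the test index $Z_0$ uniform on $\{1,\dots,N\}$ and the labeled set $\cL$ uniform among the $n$-subsets of the other indices, independently of the data. Let $\bX=(X_1,\dots,X_N)$. Let $Z=(Z_t)_{t\ge0}$ be the Markov chain with transition matrix $\bP=[w_{ij}/D_i]$. Given $\bX$ and $Z_0$, it is independent of $\cL$ and of the responses. Put
\[
\xi_t=X_{Z_t},\qquad \tau=\inf\{t:Z_t\in\cL\},\qquad H_j=\PP(\tau<\infty,\ Z_\tau=j\mid\bX,Z_0,\cL).
\]
The solution of \eqref{hard} is harmonic at the unlabeled vertices. Hence, as in \cite{zhu}, the score of the test point is
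\[
\hat f=\sum_{j\in\cL}H_jY_j .
\]

Set $\pi_i=D_i/(N^2h^d)$, $\langle u,v\rangle=\sum_i\pi_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$. Then $\bP$ is a self-adjoint contraction, with energy
\[
\cE(v)=\langle v,(\bI-\bP)v\rangle=\frac1{2N^2h^d}\sum_{i,j}w_{ij}(v_i-v_j)^2 .
\]
A function $g$ on $\mathbb R^d$ is identified with the vector $(g(X_i))_i$. Products of vectors are taken coordinatewise.

Choose any integer $J\in[2\sqrt d/(\delta h),\,4\sqrt d/(\delta h)]$ and put $\ell=1/J$. The \emph{cells} are the cubes $\ell(z+U)$ with index $z\in\mathbb Z^d$. Two inputs in the same cell, or in cells sharing a face, have weight at least $\beta$. Call two cells \emph{near} if their indices differ by at most $b=\lceil4\sqrt d/\delta\rceil$ in every coordinate. Positive weights occur only between near cells.

If a cell $Q$ contains $N_Q$ inputs, then each of them has $D_i\ge\beta N_Q$, so $\sum_{X_i\in Q}1/D_i\le1/\beta$. This gives the covering bound familiar from kernel regression \cite{dw}:
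\begin{equation}\label{col}
\sum_i\bP_{ij}\le C_0\quad\text{for all }j.
\end{equation}
For a bounded Borel set $A$, define $u^A_i=1_A(X_i)/(N\pi_i)$. Then
\begin{equation}\label{u}
\begin{aligned}
&\PP(\xi_0\in A,\ \xi_t\in G\mid\bX)=\langle \bP^tu^A,1_G\rangle,\\
&\|u^A\|^2=h^d\sum_{X_i\in A}\frac1{D_i}\le\frac{h^d}{\beta}\,\#\{\text{cells meeting }A\}\le C_A,
\end{aligned}
\end{equation}
where $C_A$ depends only on $A$, $d$ and $K$.

\begin{lem}\label{walk}
Let $\Lambda\ge1$, $t_\Lambda=\lceil\Lambda T\rceil$, and
\[
\theta=\inf_{A\ \mathrm{bounded}}\Big\{\mu(A^c)+\big(2\Lambda C_A/(nh^d)\big)^{1/2}\Big\}.
\]
Then:
\begin{itemize}
\item[(a)] $\PP(\tau=t\mid\bX,Z)\le1/T$ for every $t\ge1$;
\item[(b)] $\PP(\xi_0\in G,\ \tau>t_\Lambda)\le e^{-\Lambda/2}\mu(G)+2\theta$ for every Borel set $G$;
\item[(c)] $\E\sum_jH_j^2\le2e^{-\Lambda/2}+(4+2\Lambda)\theta$.
\end{itemize}
Under \eqref{H}, $\theta\to0$ for fixed $\Lambda$ and $\mu$. The convergence is uniform over all $\mu$ carried by $U$.
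\end{lem}

\begin{proof}
Given $\bX$ and $Z$, each vertex other than $Z_0$ is labeled with probability $1/T$. This proves (a).

Reversibility gives $\E[D_{Z_0}/D_{Z_t}\mid\bX]=N^{-1}\sum_{i,j}(\bP^t)_{ji}=1$. By $\min(1,x)\le\sqrt x$ and Cauchy--Schwarz,
\[
\E\min(1,t_\Lambda/D_{Z_t})\le\mu(A^c)+\big(t_\Lambda\,\E[1_A(\xi_0)/D_{Z_0}]\big)^{1/2}.
\]
Using \eqref{u} and $t_\Lambda\le2\Lambda T\le2\Lambda N/n$, we obtain
\begin{equation}\label{deg}
\E\min(1,t_\Lambda/D_{Z_t})\le\theta\quad\text{for all }t\ge0 .
\end{equation}
Let $Z'$ be a second, conditionally independent walk from $Z_0$. Let $F$ be a set of at most $t_\Lambda$ vertices determined by $\bX$, $Z'$ and $Z_0,\dots,Z_{t-1}$. Since $\bP_{ij}\le1/D_i$, \eqref{deg} implies
\begin{equation}\label{step}
\PP(Z_t\in F)\le\theta .
\end{equation}

Take $F=\{Z_0,\dots,Z_{t-1}\}$. The expected number of steps $1\le t\le t_\Lambda$ that revisit a vertex is at most $t_\Lambda\theta$. So, outside an event of probability $2\theta$, the walk visits at least $t_\Lambda/2$ distinct vertices other than $Z_0$ by time $t_\Lambda$. The set $\cL$ misses $r$ given vertices other than $Z_0$ with probability at most $(1-1/T)^r$. This proves (b).

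Finally, $\E\sum_jH_j^2$ is the probability that $Z$ and $Z'$ first hit $\cL$ at the same vertex. In that case, either one hitting time exceeds $t_\Lambda$, or some $Z_t$ with $1\le t\le t_\Lambda$ lies in both $\cL$ and $\{Z'_1,\dots,Z'_{t_\Lambda}\}$. By \eqref{step}, the latter event has probability at most $t_\Lambda\theta/T$. This proves (c). The last assertion follows from the definition of $\theta$.
\end{proof}

\subsection{Sufficiency}

Assume \eqref{H}. The responses are conditionally independent with variances at most $1$, so Lemma \ref{walk}(a) gives
\[
\E|\hat f-q(\xi_0)|\le\Big(\E\sum_jH_j^2\Big)^{1/2}+2\PP(\tau>t_\Lambda)+\frac1T\sum_{t=1}^{t_\Lambda}\E|q(\xi_t)-q(\xi_0)| .
\]
The first two terms vanish as $n\to\infty$ and then $\Lambda\to\infty$. The event $\xi_0\notin A$ contributes at most $4\Lambda\mu(A^c)$ to the third. It therefore suffices to prove
\begin{equation}\label{S}
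\max_{1\le t\le t_\Lambda}\E\big[1_A(\xi_0)\,|q(\xi_t)-q(\xi_0)|\big]\to0\quad\text{for every $\Lambda$ and every bounded }A .
\end{equation}

We will use the following bound, valid for any vector $g$ determined by $\bX$:
\begin{equation}\label{CS}
\E\big[1_A(\xi_0)\,|g_{Z_t}-g_{Z_0}|\ \big|\ \bX\big]^2\le2C_A\min\{2\|g\|^2,\ t\,\cE(g)\}.
\end{equation}
Indeed, the conditional expectation equals $\sum_{i,j}\pi_i(\bP^t)_{ij}u_i^A|g_j-g_i|$. By Cauchy--Schwarz, its square is at most $2\|u^A\|^2\langle g,(\bI-\bP^t)g\rangle$. Now apply $1-x^t\le\min\{2,t(1-x)\}$ to the eigenvalues $x\in[-1,1]$ of $\bP$. This spectral step is the Markov type argument of \cite{ball}.

\begin{proof}[Sufficiency in Theorem \ref{th1}]
Here $t_\Lambda$ is bounded. By \eqref{col}, $\PP(Z_t=j\mid\bX)\le C_0^t/N$. For a bounded Lipschitz function $g$, it follows that
\[
\E|q(\xi_t)-q(\xi_0)|\le(1+C_0^t)\,\E|q(X)-g(X)|+\mathrm{Lip}(g)\,th .
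\]
Such functions are dense in $L^1(\mu)$, so \eqref{S} follows as in \cite{stone}.
\end{proof}

\begin{proof}[Sufficiency in Theorem \ref{th3}]
Let $\phi\in L^2$ be the density. For any bounded function $g$, Young's convolution inequality gives
\begin{equation}\label{L2}
\E\|g\|^2\le\frac{\sup g^2}{Nh^d}+h^{-d}\iint_{|x-y|\le h}g(x)^2\phi(x)\phi(y)\,dx\,dy\le o(1)+C\|g^2\phi\|_{L^2}\|\phi\|_{L^2}.
\end{equation}
Choose Lipschitz functions $g_k$ with $|g_k|\le1$ and $g_k\to q$ $\mu$-almost everywhere. By dominated convergence, $\|(q-g_k)^2\phi\|_{L^2}\to0$. Hence $\limsup_n\E\|q-g_k\|^2\to0$ as $k\to\infty$. For fixed $k$, \eqref{L2} with $g=1$ gives
\[
t_\Lambda\,\E\,\cE(g_k)\le t_\Lambda\,\mathrm{Lip}(g_k)^2h^2\,\E\|1\|^2=O(Th^2)\to0 .
\]
Apply the first bound in \eqref{CS} to $q-g_k$ and the second to $g_k$. This proves \eqref{S}.
\end{proof}

\begin{proof}[Sufficiency in Theorem \ref{th2}]
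A bounded set is covered by finitely many small cubes, and $q$ is uniformly continuous on bounded sets. So \eqref{S} follows if, for every closed cube $A$ and every $\epsilon>0$,
\begin{equation}\label{loc}
\max_{1\le t\le t_\Lambda}\PP(\xi_0\in A,\ \xi_t\in G)\to0,\qquad G=\{x:\mathrm{dist}(x,A)\ge\epsilon\}.
\end{equation}

For $d\ge2$ we use Carne's proof of the Carne--Varopoulos bound \cite{carne}. Let $\mathsf T_k$ be the Chebyshev polynomials and let $V_t$ be a sum of $t$ independent uniform signs. Expanding $\cos^t$ gives $\bP^t=\sum_{k\ge0}\PP(|V_t|=k)\mathsf T_k(\bP)$. Each $\mathsf T_k(\bP)$ is a contraction. Also $\langle\mathsf T_k(\bP)u^A,1_G\rangle=0$ for $k<\epsilon/h$, since edges have length at most $h$. As $\|1_G\|^2\le h^{-d}$, Hoeffding's inequality yields
\[
\langle\bP^tu^A,1_G\rangle\le2\,C_A^{1/2}h^{-d/2}\exp\Big(-\frac{\epsilon^2}{2t_\Lambda h^2}\Big)\qquad(t\le t_\Lambda).
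\]
This tends to $0$ when $Th^2\log(1/h)\to0$.

For $d=1$, let $z$ be the right endpoint of $A$. Place $r=\lfloor\epsilon/h\rfloor$ consecutive intervals of length $h$ in $[z,z+\epsilon]$, and enlarge each by $h$ on both sides. An input lies in at most four enlargements. Hence at least $r/2$ intervals have at most $8N/r$ inputs in their enlargement. Let $g$ be the continuous function that rises from $0$ to $1$ with equal slopes on these intervals and is constant between and outside them.

Along an edge, $g$ changes by at most $2/r$. If it changes at all, both endpoints lie in one of the selected enlargements. Therefore
\[
\cE(g)\le\frac{r(8N/r)^2(2/r)^2}{2N^2h}=\frac{128}{hr^3}=O(h^2).
\]
By \eqref{CS}, $\PP(\xi_0\in A,\ \xi_t\ge z+\epsilon)=O((Th^2)^{1/2})$ uniformly in $t\le t_\Lambda$. The left side of $A$ is treated in the same way, and \eqref{loc} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{repair}]
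In this proof, $Z$ is the walk for $\tilde w$, with degrees $\tilde D_i$ and transition matrix $\tilde\bP$. By \eqref{col}, $1\le\tilde D_i\le1+C_0$. Since $(\tilde D_i)$ is a stationary measure,
\begin{equation}\label{flat}
\PP(Z_t=j\mid\bX)\le\tilde D_j/N\le C/N\quad\text{for all }t .
\end{equation}
Moreover, $\tilde\bP_{ij}\le1/D_i+1/D_j$. For $F$ as in \eqref{step} and any $z\ge1$, \eqref{flat} and the case $t=0$ of \eqref{deg} give
\[
\PP(Z_t\in F)\le\PP\big(\min(D_{Z_{t-1}},D_{Z_t})\le zt_\Lambda\big)+2/z\le Cz\theta+2/z .
\]
Thus Lemma \ref{walk} holds with $\theta$ replaced by $\inf_{z\ge1}(Cz\theta+2/z)$, which tends to $0$. It again suffices to check \eqref{S}.

For bounded Lipschitz $g$, the spectral inequality used in \eqref{CS} gives
\[
\E\big(g(\xi_t)-g(\xi_0)\big)^2\le\frac tN\,\E\sum_{i,j}\tilde w_{ij}\big(g(X_i)-g(X_j)\big)^2\le C\,\mathrm{Lip}(g)^2\,th^2 .
\]
By \eqref{flat}, $\E|(q-g)(\xi_t)|\le C\,\E|(q-g)(X)|$. Approximating $q$ in $L^1(\mu)$ proves \eqref{S}.
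\end{proof}

\subsection{Tools for the Counterexamples}

\emph{Time averages.} Put $v^A=T^{-1}\sum_{t=1}^{t_\Lambda}\bP^tu^A\ge0$. We have $(\bI-\bP)v^A=T^{-1}(\bP-\bP^{t_\Lambda+1})u^A$. Together with Lemma \ref{walk}(a) and \eqref{u}, this gives
\begin{equation}\label{v}
\begin{aligned}
&\PP(\xi_0\in A,\ \tau\le t_\Lambda,\ \xi_\tau\in G\mid\bX)\le\langle v^A,1_G\rangle,\\
&\|v^A\|\le2\Lambda\|u^A\|,\qquad\cE(v^A)\le4\Lambda\|u^A\|^2/T .
\end{aligned}
\end{equation}

\emph{Cell averages.} Let $\rho_Q=N_Q/(N\ell^d)$, and let $\rho^*_Q$ be the maximum of $\rho_{Q'}$ over cells $Q'$ near $Q$. Let $\bar v_Q$ be the arithmetic mean of a vector $v$ over the inputs in $Q$, with $\bar v_Q=0$ if there are none. Write $Q\sim Q'$ for cells sharing a face. The bounds on the weights and Jensen's inequality give
\begin{gather}
c\rho_Q/N\le\pi_i\le C\rho_Q^*/N\quad(X_i\in Q),\qquad\ell^d\rho_Q^2\bar v_Q^2\le C\|v1_Q\|^2,\label{pi}\\
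\ell^d\sum_{Q\sim Q'}\rho_Q\rho_{Q'}(\bar v_Q-\bar v_{Q'})^2+\frac1N\sum_Q\rho_Q\sum_{X_i\in Q}(v_i-\bar v_Q)^2\le C\cE(v).\label{en}
\end{gather}
The first sum in \eqref{en} uses the edges between cells sharing a face. The second uses the edges within cells.

Suppose $X$ has a density on $U$ that is at least $1/2$. Call a cell $Q\subset U$ \emph{regular} if $\E N_Q/2\le N_Q\le2\E N_Q$. A regular cell has $\rho_Q\ge1/4$. By Chernoff's bound,
\begin{equation}\label{reg}
\PP(Q\text{ is not regular})\le2\exp(-cNh^d).
\end{equation}

\emph{Slabs and rows.} Given a positive integer $R\le2/h$, choose $J$ to be a multiple of $R$. Let $S$ be the union of the cells in $U$ whose last index is a multiple of $R$. This union of slabs has volume $1/R$. Partition $U$ into \emph{rows}, each consisting of a cell of $S$ and the next $R-1$ cells in the last coordinate direction. Write $Q^\circ$ for the slab cell in the row of $Q$. Telescoping along a row, Cauchy--Schwarz and \eqref{en} give
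\begin{equation}\label{row}
\ell^d\sum_Q(\bar v_Q-\bar v_{Q^\circ})^2\le CR^2\cE(v),
\end{equation}
where $Q$ ranges over the cells of those rows whose cells are all regular.

\emph{Combining scales.} To get one distribution that fails for infinitely many $n$, we use a standard successive perturbation argument. Start with $\phi_0=1$ on $U$. At stage $k\ge1$, choose an index $n_k>n_{k-1}$ and a bounded function $\chi_k\ge0$ on $U$ such that
\begin{equation}\label{glue}
\epsilon_k:=\int\chi_k\le\frac{2^{-k-1}}{\bar N_{k-1}},\qquad\text{and set}\qquad\phi_k=(1-\epsilon_k)\phi_{k-1}+\chi_k .
\end{equation}
Here $\bar N_{k-1}$ is the largest value of $N$ at $n_1,\dots,n_{k-1}$, with $n_0=0$ and $\bar N_0=1$.

Each $\phi_k$ is a bounded density and is at least $1/2$ on $U$. The sequence converges in $L^1$ to a density $\phi$ with $1/2\le\phi\le1+\sum_k\chi_k$. At $n=n_k$, the laws of $\bX$ under $\phi_k$ and $\phi$ differ in total variation by at most $\bar N_k\sum_{j>k}\epsilon_j\le2^{-k}$.

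\subsection{Necessity in Theorem \ref{th1}}

\begin{lem}\label{trap}
Suppose $h\to0$, $T\to\infty$ and $Nh^d\to\infty$ along a subsequence. Let $\epsilon$ and $\Phi$ be as in Proposition \ref{fail}. There are a density $\phi\ge1/2$ on $U$ with $\int_U\Phi(\phi)<\infty$, a Borel set $B$ with $\int_B\phi\le\epsilon$, and indices $n_1<n_2<\cdots$ in the subsequence such that, for $X\sim\phi$,
\[
\PP(\tau\le\lceil kT\rceil,\ \xi_\tau\notin B)\le3/k\quad\text{at }n=n_k .
\]
\end{lem}

\begin{proof}
Consider stage $k$ of \eqref{glue}, and let $M\ge1$ bound $\phi_{k-1}$. We take $\chi_k=\zeta\sqrt R\,1_S$, so that $\epsilon_k=\zeta/\sqrt R$. For now, fix $\zeta$ and $R$ satisfying \eqref{glue}, and let $n\to\infty$ along the subsequence. The inputs have density $\phi_k$, which depends on $n$ through $S$.

Let $B_k$ be the union of the cells in $U$ near a cell of $S$. Its volume is at most $(2b+1)/R$. Put $v=v^U$ with $\Lambda=k$. By \eqref{v}, we must bound $\langle v,1_{B_k^c}\rangle$, and we know that $\|v\|\le Ck$ and $\cE(v)\le Ck/T$.

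Call a row \emph{good} if every cell of $U$ near one of its cells is regular, and let $E$ be the union of the other rows. By \eqref{reg}, the probability that a row is not good tends to $0$, uniformly over rows. The fourth moments of the $\rho^*_Q$ are bounded uniformly in $Q$ and $n$, because $\phi_k\le M+\zeta\sqrt R$ and $N\ell^d\to\infty$. So \eqref{pi} and Cauchy--Schwarz give
\[
\E\|1_E\|^2\le C\ell^d\sum_{Q\subset U}\E\big[(\rho_Q^*)^2\,1\{Q\subset E\}\big]\to0 .
\]
Hence $\E\langle v,1_E\rangle\to0$.

In a good row, $\rho_Q^*\le2M$ for $Q\not\subset B_k$, while $\rho_{Q^\circ}\ge\zeta\sqrt R/2$. In the next display, all sums are over cells of good rows. By \eqref{pi}, Cauchy--Schwarz and \eqref{row},
\begin{align*}
\langle v,1_{B_k^c\setminus E}\rangle&\le CM^2\ell^d\sum_Q\bar v_Q\le CM^2\Big(\ell^d\sum_Q\bar v_Q^2\Big)^{1/2}
\le CM^2\Big(R\,\ell^d\sum_{Q\subset S}\bar v_Q^2+R^2\cE(v)\Big)^{1/2}\\
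&\le CM^2\big(\zeta^{-2}\|v\|^2+R^2\cE(v)\big)^{1/2}\le CM^2\big(k/\zeta+R\sqrt{k/T}\big).
\end{align*}

We now choose the parameters in order. First take $\zeta$ so large that $CM^2k/\zeta\le1/k$. Then take $R$ so large that \eqref{glue} holds and
\[
\zeta/\sqrt R+(2b+1)/R\le\epsilon2^{-k},\qquad\Phi(M+\zeta\sqrt R)/R\le2^{-k}.
\]
This is possible because $\Phi(t)=o(t^2)$. Finally take $n_k$ so large that $\E\langle v,1_{B_k^c}\rangle\le2/k$. This fixes $S$, $B_k$ and $\phi_k$.

Let $B=\bigcup_kB_k$. Passing from $\phi_k$ to $\phi$ adds at most $2^{-k}\le1/k$ to the probability in the statement. Also $\int_B\phi\le\sum_k(\mathrm{vol}(B_k)+\epsilon_k)\le\epsilon$. Since $\phi_k\le\phi_{k-1}$ off $S$, we have $\int_U\Phi(\phi_k)\le\int_U\Phi(\phi_{k-1})+2^{-k}$. Fatou's lemma along an almost everywhere convergent subsequence gives $\int_U\Phi(\phi)\le\Phi(1)+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
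Apply Lemma \ref{trap} and let $Y=1_B(X)$. For $k\ge\Lambda$ and $n=n_k$, Lemma \ref{walk}(b) gives
\begin{equation}\label{big}
\E\hat f=\PP(\tau<\infty,\ \xi_\tau\in B)\ge1-e^{-\Lambda/2}-2\theta-3/k .
\end{equation}
Let $k\to\infty$ and then $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Necessity in Theorem \ref{th1}]
Assume consistency for every distribution. By Proposition \ref{fail}, it suffices to prove \eqref{H}.

Suppose $h\ge h_0>0$ infinitely often. Let $X$ be uniform on two points at distance $\delta h_0$, and let $Y$ indicate one of them. For these $n$, all weights lie in $[\beta,1]$. Conditioning on the last vertex visited before time $\tau$ shows that $\hat f$ is a convex combination of the ratios $\sum_{j\in\cL}w_{ij}Y_j/\sum_{j\in\cL}w_{ij}$. Hence $\hat f\ge\beta n^{-1}\sum_{j\in\cL}Y_j$, and this lower bound tends to $\beta/2$ in probability. But $q(\xi_0)=0$ with probability $1/2$, a contradiction. So $h\to0$.

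Next suppose $nh^d\to\nu<\infty$ along a subsequence. After passing to a further subsequence, there are three cases.

\emph{Case 1: $\nu=0$.} Let $R_k=d\,2^{k+2}$, and choose increasing $n_k$ with $n_k(R_kh_{n_k})^d\to0$. For every $k\ge1$, remove from $U$ the points having a coordinate in $\bigcup_{j\ge1}[(jR_k-2)h_{n_k},\,jR_kh_{n_k}]$. The removed volume is at most $\sum_k2d/R_k=1/2$. Let $X$ be uniform on the remainder and let $Y\equiv1$.

At $n=n_k$, no edge crosses a gap of stage $k$. The component of the test point thus lies in a cube of side $R_kh_{n_k}$ determined by that point. This cube contains a labeled input with probability at most $2n_k(R_kh_{n_k})^d\to0$. So $\hat f=0$ with probability tending to $1$.

\emph{Case 2: $\nu>0$ and $T$ is bounded.} Then $Nh^d$ is bounded. Let $X$ be uniform on $U$ and let $Y\equiv1$. The test point is isolated, and so $\hat f=0$, with probability at least $(1-(2h)^d)^N$. This is bounded away from $0$.

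\emph{Case 3: $\nu>0$ and $T\to\infty$.} Multiplying both $X$ and $h$ by a constant does not change $\mathbf W$. Consistency for every distribution is therefore preserved when $h$ is multiplied by a constant, and we may assume that $\nu$ is as large as we wish. For $\Lambda=4$, we then have $e^{-2}+2\theta\le1/2$ for all large $n$ in the subsequence and all $\mu$ carried by $U$. Lemma \ref{trap} applies, since $Nh^d\ge Tnh^d\to\infty$. With $\epsilon=1/4$ and $\Phi=0$, \eqref{big} gives $\limsup\E\hat f\ge1/2$, whereas $\E q(X)\le1/4$.

Each case contradicts consistency, so $nh^d\to\infty$.
\end{proof}

\subsection{Necessity in Theorems \ref{th2} and \ref{th3}}

Assume \eqref{H}. Both proofs take place along a subsequence on which $Th^2\log(1/h)$ is bounded away from $0$. There $Nh^d\ge T\ge1/h$ for large $n$. By \eqref{reg}, all $J^d$ cells of $U$ are regular with probability tending to $1$, uniformly over densities that are at least $1/2$ on $U$. All estimates conditional on $\bX$ are made on this event.

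For $\alpha\in(0,1)$, put $A=\{x\in U:x_1\le\alpha/2\}$ and $G=\{x\in U:x_1\le\alpha\}$. Let $q$ be a smooth function with $1_A\le q\le1_G$ on $U$, and let $Y=q(X)$. Then
\begin{equation}\label{low}
\E|\hat f-q(\xi_0)|\ge\mu(A)-\PP(\xi_0\in A,\ \tau<\infty,\ \xi_\tau\in G).
\end{equation}

\begin{proof}[Necessity in Theorem \ref{th3}, and in Theorem \ref{th2} for $d=1$]
Suppose $Th^2\ge c_0>0$ along a subsequence. Let $X$ be uniform on $U$, and take $\Lambda=4$ and $v=v^A$. For large $n$, \eqref{u} and \eqref{v} give $\|v\|^2\le C\alpha$ and $J^2\cE(v)\le C\alpha/c_0$.

On a line of cells in the first coordinate direction, with cell means $\bar v_0,\dots,\bar v_{J-1}$,
\[
\max_j\bar v_j^2\le\frac2J\sum_j\bar v_j^2+2J\sum_j(\bar v_j-\bar v_{j+1})^2 .
\]
At most $2\alpha J$ cells of each line meet $G$. Summing over lines and using \eqref{pi} and \eqref{en}, we get
\[
\ell^d\sum_{Q\text{ meets }G}\bar v_Q^2\le C\alpha\big(\|v\|^2+J^2\cE(v)\big)\le C\alpha^2(1+1/c_0).
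\]
By Cauchy--Schwarz, $\langle v,1_G\rangle\le C\alpha^{3/2}(1+1/c_0)^{1/2}$. Now \eqref{low}, \eqref{v} and Lemma \ref{walk}(b) yield
\[
\E|\hat f-q(\xi_0)|\ge(1-e^{-2})\alpha/2-C\alpha^{3/2}(1+1/c_0)^{1/2}-o(1).
\]
For a sufficiently small fixed $\alpha$, this stays bounded away from $0$.
\end{proof}

It remains to show that the logarithm is needed for $d\ge2$. We let the density grow exponentially along the slabs, which produces a drift. Reference \cite{bp} showed that reversible walks on $\mathbb Z^d$ can travel a distance of order $\sqrt{t\log t}$ in time $t$. Here such motion must occur from a positive fraction of the starting points of a random graph.

\begin{proof}[Necessity in Theorem \ref{th2} for $d\ge2$]
Suppose $Th^2\log(1/h)\ge c_0>0$ along a subsequence. Fix $s\in[1,2)$ and put $\kappa=(2-s)/8$. Consider stage $k$ of \eqref{glue}, and let $M\ge1$ bound $\phi_{k-1}$. Define
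\[
R=\lceil h^{-1/2}\rceil,\qquad\lambda=\kappa\log R,\qquad\chi_k(x)=M\sqrt R\,e^{\lambda x_1}1_S(x).
\]
We let $n\to\infty$ along the subsequence with $k$ and $M$ fixed, and draw the inputs from $\phi_k$. Then $\lambda\to\infty$, $h\lambda\to0$, and
\begin{equation}\label{Ls}
\|\chi_k\|_{L^s}^s\le M^sR^{s/2+s\kappa-1}\le M^sR^{-(2-s)/4}\to0 .
\end{equation}
In particular, \eqref{glue} holds for large $n$. Put $a_j=M\sqrt R\,e^{\lambda j\ell}$, and write $a_Q=a_j$ if the first index of $Q$ is $j$. For large $n$, regularity gives $a_Q/2\le\rho_Q\le6a_Q$ on slab cells and $1/4\le\rho_Q\le2M$ on the other cells of $U$.

\emph{Step 1: a Hardy inequality.} Let $F=\{x:x_1\ge1/2\}$. We claim that, for large $n$ and all $v$,
\begin{equation}\label{hardy}
\|v\|^2\le C_1(h\lambda)^{-2}\cE(v)+C_1\|v1_F\|^2,
\end{equation}
where $C_1\ge1$ does not depend on $M$.

Since $d\ge2$, the set $S$ is a union of lines of $J$ cells in the first coordinate direction. On one such line, put $z_j=a_j|\bar v_j|$ and $\Delta_j=a_j|\bar v_j-\bar v_{j+1}|$. Let $r=\lceil J/\lambda\rceil$. For large $n$, we have $r\le J/2$ and $r\le C/(h\lambda)$. The $a_j$ increase and $a_j/a_{j+r}\le e^{-1}$, so
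\[
z_j\le\Delta_j+\dots+\Delta_{j+r-1}+e^{-1}z_{j+r}\qquad(0\le j<J-r).
\]
Taking Euclidean norms gives
\[
(1-e^{-1})\Big(\sum_jz_j^2\Big)^{1/2}\le r\Big(\sum_j\Delta_j^2\Big)^{1/2}+\Big(\sum_{j\ge J-r}z_j^2\Big)^{1/2}.
\]
Square this and sum over the lines. By \eqref{pi} and \eqref{en},
\begin{equation}\label{slab}
\ell^d\sum_{Q\subset S}a_Q^2\bar v_Q^2\le C(h\lambda)^{-2}\cE(v)+C\|v1_F\|^2 .
\end{equation}

At most $2b+1$ cells of a row are near a slab cell. By \eqref{pi}, the total $\pi$-mass of the row of $Q$ is therefore at most
\begin{equation}\label{mass}
C\ell^d(a_Q^2+RM^2)\le C\ell^da_Q^2 .
\end{equation}
Also $\pi_i\le CMR/N$ for every $i$, since $\kappa\le1/2$. Consequently,
\[
\|v\|^2\le C\ell^d\sum_{Q\subset S}a_Q^2\bar v_Q^2+\frac{CMR}N\sum_Q\sum_{X_i\in Q}(v_i-\bar v_{Q^\circ})^2 .
\]
By \eqref{en} and \eqref{row},
\[
\frac1N\sum_Q\sum_{X_i\in Q}(v_i-\bar v_{Q^\circ})^2=\frac1N\sum_Q\sum_{X_i\in Q}(v_i-\bar v_Q)^2+\ell^d\sum_{Q\not\subset S}\rho_Q(\bar v_Q-\bar v_{Q^\circ})^2\le CMR^2\cE(v).
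\]
For large $n$, $M^2R^3\le8M^2h^{-3/2}\le(h\lambda)^{-2}$. Together with \eqref{slab}, this proves \eqref{hardy}.

\emph{Step 2: decay near $x_1=0$.} We use Davies' method of exponential weights \cite{davies}. Put
\[
\sigma=(2C_1)^{-1/2},\qquad\gamma=(\sigma\lambda h)^2,\qquad\omega(x)=e^{-\sigma\lambda x_1}.
\]
For large $n$, every edge satisfies $(\omega_i-\omega_j)^2\le2\gamma\omega_i\omega_j$. The identity
\[
(u_i-u_j)(\omega_i^2u_i-\omega_j^2u_j)=(\omega_iu_i-\omega_ju_j)^2-u_iu_j(\omega_i-\omega_j)^2
\]
and \eqref{hardy} then give, for every vector $u$,
\[
\langle\omega^2u,(\bI-\bP)u\rangle\ge\cE(\omega u)-\gamma\|\omega u\|^2\ge\gamma\|\omega u\|^2-2\gamma C_1e^{-\sigma\lambda}\|u\|^2 .
\]
For real $t\ge0$, let $u(t)=e^{-t(\bI-\bP)}u^U$ and $y(t)=\|\omega u(t)\|^2$. Since $\|u(t)\|\le\|u^U\|\le C$, we have $y'\le-2\gamma y+C\gamma e^{-\sigma\lambda}$. Hence
\[
y(t)\le C(e^{-2\gamma t}+e^{-\sigma\lambda}).
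\]
As $\lambda\ge(\kappa/2)\log(1/h)$, we have $\gamma T/4\ge\sigma^2\kappa c_0\lambda/8$. We now fix
\[
\alpha=\tfrac13\min\{\sigma/2,\ \sigma^2\kappa c_0/8\}.
\]
This number does not depend on $k$ or $M$, and so neither do $A$, $G$ and $q$. For $t\ge T/4$ we have $y(t)\le Ce^{-6\alpha\lambda}$. There are $J^d/R$ rows, so \eqref{mass} gives $\|1_G\|^2\le CM^2e^{2\alpha\lambda}$. Also $1/\omega\le e^{\alpha\lambda}$ on $G$. By Cauchy--Schwarz,
\begin{equation}\label{decay}
\langle u(t),1_G\rangle\le CMe^{-\alpha\lambda}\qquad(t\ge T/4).
\end{equation}

\emph{Step 3: the error of the estimator.} Fix $\Lambda\ge1$. We have $u(t)=\sum_{j\ge0}e^{-t}(t^j/j!)\bP^ju^U$, and all terms are nonnegative. For large $T$, Chebyshev's inequality for the gamma distribution gives
\[
\int_{T/4}^{4\Lambda T}e^{-t}\frac{t^j}{j!}\,dt\ge\frac12\qquad(T/2<j\le t_\Lambda).
\]
By Lemma \ref{walk}(a) and \eqref{decay},
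\[
\PP(T/2<\tau\le t_\Lambda,\ \xi_\tau\in G\mid\bX)\le\frac2T\int_{T/4}^{4\Lambda T}\langle u(t),1_G\rangle\,dt\le C\Lambda Me^{-\alpha\lambda}\to0 .
\]
Lemma \ref{walk} also gives $\PP(\xi_0\in A,\ \tau\le T/2)\le\mu(A)/2$ and $\PP(\tau>t_\Lambda)\le e^{-\Lambda/2}+o(1)$. Since $\mu(A)\ge\alpha/4$ and $\Lambda$ is arbitrary, \eqref{low} shows that
\[
\liminf\E|\hat f-q(\xi_0)|\ge\alpha/8
\]
along the subsequence.

By this and \eqref{Ls}, we can choose $n_k$ so that \eqref{glue} holds, $\|\chi_k\|_{L^s}\le2^{-k}$, and the expected error under $\phi_k$ at $n=n_k$ is at least $\alpha/9$. The limiting density satisfies $\phi\ge1/2$ and $\|\phi\|_{L^s}\le2$. Under $\phi$, the expected error at $n=n_k$ is at least $\alpha/9-2^{-k}$, so the hard criterion is inconsistent.
\end{proof}

\section{SUMMARY}

In this article, we characterized universal consistency of the hard criterion for bounded responses: it holds exactly when $h_n\to0$, $nh_n^d\to\infty$ and $m=O(n)$. Larger unlabeled samples require an assumption on the distribution. A continuous regression function permits $m=o(n/(h_n^2\log(1/h_n)))$ for $d\ge2$, and a square-integrable density permits $m=o(n/h_n^2)$. Both ranges are exact. Normalizing the weights by degrees gives the latter range for all distributions.

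Our results concern convergence in probability for compactly supported kernels. They do not give error rates or almost sure convergence. It would be interesting to find the corresponding thresholds for unbounded responses, Gaussian kernels and nearest neighbor graphs.

\end{document}
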